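# Nested stabilizer tests and faster proper agnostic learning of stabilizer states in all prime dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho$ be a mixed state of $n$ qudits of any prime dimension $p$, with best stabilizer overlap $F\ge\tau$. We find a stabilizer state of overlap at least $F-\varepsilon$, with confidence $1-\delta$, in time
$$(2/\tau)^{O(1+\log_p(2/\tau))}\,\mathrm{poly}(n,\log p,\varepsilon^{-1},\log(2/\delta)).$$
The exponent decreases with $p$, and the time is polynomial whenever $\tau\ge p^{-O(1)}$. Two algorithms meet this bound. The first uses only Clifford measurements, and its copy and gate counts are polynomial in $1/\tau$ for every $p$. Earlier proper learners with running time polynomial in $n$ needed quasipolynomially many copies, even for qubits. The second uses general gates and an expected $O(n/\tau+\varepsilon^{-2}\log(2/\delta))$ copies. This is optimal even among learners with unlimited time. Its proof rests on an estimate, independent of $n$, showing that overlapping stabilizer tests nearly commute.

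**Keywords.** Agnostic tomography; stabilizer states; qudits; stochastic orthogonal group.
**Mathematics Subject Classification (2020).** 81P45, 68Q12.

## 1 Introduction and results

Our main conclusion improves the running time and the copy count of proper agnostic stabilizer learning at once. The quadratic term in the time exponent is divided by $\log p$, and the polynomial factor in $p$ becomes polylogarithmic. The quasipolynomial factor disappears from the copy count.

Let $\mathcal S_{p,n}$ be the set of pure stabilizer states in $(\mathbb C^p)^{\otimes n}$. For a density operator $\rho$ write
$$f(s)=\langle s|\rho|s\rangle,\qquad F=\max_{s\in\mathcal S_{p,n}}f(s).$$
Logarithms without a subscript are natural. Implied constants and polynomial degrees are absolute.

**Theorem 1.1 (Faster proper learner).** *Let $p$ be any prime, $n\ge1$, $0\le\tau\le1$ and $0<\varepsilon,\delta<1$. Put $\tau_*=\max(\tau,\varepsilon)$, $L=\log(2/\tau_*)$ and $d=\log(2/\delta)$. From independent copies of any $\rho$ with $F\ge\tau$, a stabilizer tableau $s$ with $f(s)\ge F-\varepsilon$ can be found with probability at least $1-\delta$ in time*
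$$\exp\!\big(O(L+L^2/\log p)\big)\,\mathrm{poly}(n,\log p,\varepsilon^{-1},d).\tag{1}$$
*Each of the following algorithms meets this bound.*

*(a) One algorithm uses only Clifford measurements on at most three copies at a time. It takes $\mathrm{poly}(n,\tau_*^{-1},\varepsilon^{-1},d)$ gates, and its number of copies is at most*
$$(2/\tau_*)^{O(1)}\big(n+\varepsilon^{-2}d^2\big).\tag{2}$$

*(b) The other uses general quantum gates. It never takes more than $O(nd/\tau_*+\varepsilon^{-2}d^2)$ copies, and its expected number of copies is*
$$O\big(n/\tau_*+\varepsilon^{-2}d\big).\tag{3}$$

The case $\tau=0$ is learning without a promise. Proposition 7.2 records that (3) cannot be improved when $\tau\le1/2$.

Part (b) depends on a structural estimate. Let $\Pi_t$ be the projector onto the span of the vectors $|s\rangle^{\otimes t}$, $s\in\mathcal S_{p,n}$, with $\Pi_0=1$. Write $\Pi_I$ for this projector on a set $I$ of copies. Define an operator on $t$ copies and two error terms by
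$$E_t=\mathrm{Tr}_{t+1}\big[(1\otimes\rho)\Pi_{t+1}\big],\qquad \eta_t=p^{4-t/2},\qquad \zeta_t=p^{6-t/2}.$$

**Theorem 1.2 (Nested tests).** *Let $|I|=t\ge0$, and let $i\ne j$ lie outside $I$. For every prime $p$, every $n$ and every $\rho$,*
$$\|\Pi_{I+i}\Pi_{I+j}-\Pi_{I+i+j}\|\le\eta_t,\qquad \|E_t\|\le F+\zeta_t.\tag{4}$$

**Prior work and quantitative increment.** The closest result is Schubr's learner [1, Theorem 1.1] for mixed inputs and odd $p$. It takes time $e^{O(L^2)}\mathrm{poly}(n,p,\varepsilon^{-1},d)$ and $e^{O(L^2)}[n\log^2(n+1)d+\varepsilon^{-2}d^2]$ copies. Part (a) improves both bounds within the same operation model.

That learner follows the stabilizer bootstrapping method of Chen, Gong, Ye and Zhang [2], whose qubit algorithm is the fastest proper learner listed in the recent survey [3]. Grewal, Iyer, Kretschmer and Liang [4] obtained polynomially many copies for pure qubit inputs, with time exponential in $n$. Qi, Xu, Feng and Li [5] treated pure inputs for odd $p$ and asked whether polynomial dependence on $1/\tau$ is possible. Theorem 1.1 gives it for copies and Clifford gates at every prime, and for total time when $\tau\ge p^{-O(1)}$. The polynomial-time algorithms of Arunachalam, Dutt, Grewal and Gupte [6] concern pure qubit inputs, and they either guarantee only overlap $\tau^{O(1)}$ or are improper.

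**Operation model and parameters.** In part (a), exact one- and two-qudit Clifford gates and basis measurements have unit cost. In part (b), each qudit is encoded in $\lceil\log_2p\rceil$ qubits and we count qubit gates. Time includes classical computation. We may round $\tau,\varepsilon,\delta$ down to powers of two when they are positive. Throughout,
$$\Lambda(x)=\log(2/x)+\frac{\log^2(2/x)}{\log p}\qquad(0<x\le1).$$

Table 1: Proper learners at fixed confidence, for $\varepsilon\le\tau$.

| Source | Input / dimension | Copies | Time |
|---|---|---|---|
| Grewal et al. [4] | Pure / $p=2$ | $O(n\varepsilon^{-2}\tau^{-4})$ | $e^{O(n\tau^{-4})}\varepsilon^{-2}$ |
| Chen et al. [2] | Mixed / $p=2$ | $e^{O(L^2)}n+O(L^2\varepsilon^{-2})$ | $e^{O(L^2)}\mathrm{poly}(n,\varepsilon^{-1})$ |
| Schubr [1] | Mixed / odd $p$ | $e^{O(L^2)}(n\log^2(n+1)+\varepsilon^{-2})$ | $e^{O(L^2)}\mathrm{poly}(n,p,\varepsilon^{-1})$ |
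| Part (a), Clifford gates | Mixed / every $p$ | $(2/\tau)^{O(1)}(n+\varepsilon^{-2})$ | (1) |
| Part (b), general gates | Mixed / every $p$ | $O(n/\tau+\varepsilon^{-2})$ | (1) |

Sections 2 and 3 prove part (a), and Section 4 proves Theorem 1.2. Sections 5–7 prove part (b). There a small seed in the range of some $\Pi_T$ is prepared, enlarged by testing fresh copies against it, and passed to an exact learner.

## 2 Weyl conventions and the inherited sampler

Put $D=p^n$. The Weyl operators $W_u$ are indexed by $u\in\mathbb F_p^{2n}$ and are taken Hermitian when $p=2$. The symbol $\perp$ denotes symplectic complement. A stabilizer state is a joint eigenvector of the $W_u$ with $u$ in a Lagrangian subspace.

We use two standard facts. If stabilizer states $s,\phi$ have Lagrangians $S,H$, then $|\langle s|\phi\rangle|^2$ equals $|S\cap H|/D$ when their eigenvalues agree on $S\cap H$, and is zero otherwise. A symplectic space of dimension $2e$ has $\prod_{i=1}^e(p^i+1)\le p^{2e^2}$ Lagrangians, and a uniform one can be sampled efficiently.

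**Lemma 2.1 (Escape sampler [1, 2]).** *Clifford measurements on at most six copies, coherent across at most three, sample a law $B$ on $\mathbb F_p^{2n}$ with*
$$B(x)\le1/D,\qquad B(S\setminus U)\ge F^6/6.\tag{5}$$
*Here $S$ is the Lagrangian of any optimizer and $U$ is any proper subspace of $S$. If $\rho$ is a stabilizer state, $B$ is uniform on $S$.*

*Proof.* The function $A(x)=D^{-1}\mathrm{Tr}(\rho W_x\rho W_x^\dagger)$ is a probability law bounded by $1/D$. It is uniform on $S$ for stabilizer input. For odd $p$, the sampler of [1, Section 4] has as its law a convolution of two or three nonzero dilates of $A$. The escape bound is [1, Theorem 1.2]. The sampler's weights solve $a^2=-1$ or $a^2+b^2=-1$. Random trials and modular square roots find them in expected time $\mathrm{poly}(\log p)$.

For $p=2$ use Bell difference sampling. Its law is $A*A$, since both have Fourier transform $\mathrm{Tr}(\rho W_u)^4$. We check the constant by the block argument of [1, Lemma 3.2]. It suffices to treat a hyperplane $U$. After a Clifford change of basis, the optimizer is $|0^n\rangle$ and $U$ is spanned by $Z_2,\dots,Z_n$.

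Consider the $2\times2$ diagonal blocks of $\rho$ indexed by the last $n-1$ bits. A block with trace $w$ and Bloch vector $r$ contributes $w^2(1+|r|^2)/4$ to $A(U)$. It contributes $w^2(1+r_z^2-r_x^2-r_y^2)/4\ge0$ to $A(S\setminus U)$. In the optimizer's block, $F=w(1+r_z)/2$ and $|r_x|,|r_y|\le r_z$. Its two contributions are therefore at least $F^2/2$ and $w^2\max(1-r_z^2,2r_z^2)/4\ge F^2/6$. Hence $B(S\setminus U)\ge2A(U)A(S\setminus U)\ge F^4/6$. □

For stabilizer input, $n+7$ draws span $S$ with probability at least $0.99$, and one more copy gives the eigenvalues. We call this known procedure the *exact learner* [7, 8]. It uses at most $49n$ copies.

## 3 Lagrangian recovery from one sample and the Clifford learner

We may assume $F\ge\tau_*$ in this section. Otherwise $F<\varepsilon$, every output is correct, and the resource bounds below still hold. Fix an optimizer with Lagrangian $S$, and put
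$$a=\tau_*^6/6,\qquad \Lambda=\Lambda(\tau_*).$$

Draw $O((n+d)a^{-6})$ labels from $B$, and let $\nu$ be their empirical law. The class of linear subspaces has VC dimension at most $2n$, because a shattered set is linearly independent. For VC dimension $v$, a sample of size $O((v+d)\xi^{-2})$ gives uniform additive error $\xi$ with probability $1-\delta/4$ [9]. We may thus assume
$$|\nu(U)-B(U)|\le a^3/10\quad\text{for every subspace }U.\tag{6}$$

Set $\theta=p^{-1/2}+a/2<4/5$ and $c=\lfloor2\log_p(1/a)\rfloor$. Since $\log(1/\theta)=\Omega(\min(\log p,\log(1/a)))$, we can fix $k=O(1+\log_p(1/a))$ with $\theta^k\le a^2/20$.

**One attempt.** The following procedure is classical and reuses the stored sample.

1. Draw $y_1,\dots,y_k$ from $\nu$, and put $X=\mathrm{span}(y_1,\dots,y_k)^\perp$.
2. Let $V_0$ be the span of the sampled labels $x\in X$ with $\nu(X\setminus x^\perp)\le a^2/10$.
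3. Let $V$ be the span of $V_0$ and $c$ further draws from $\nu$.
4. If $V^\perp\subseteq V$, output a uniform Lagrangian between $V^\perp$ and $V$.

**Lemma 3.1 (Recovery).** *Under (6), an attempt outputs $S$ with probability at least $e^{-O(\Lambda)}$.*

*Proof.* Choose a subspace $S_0\subseteq S$, of codimension $j$ in $S$, that maximizes $B(S_0)p^{j/2}$. By (5),
$$a\le B(S)\le B(S_0)p^{j/2}\le p^{-j/2}.$$
Thus $j\le c$ and $B(S_0)\ge a^2$. Maximality gives $B(U)\le p^{-1/2}B(S_0)$ for every hyperplane $U$ of $S_0$. By (6),
$$\nu(S_0)\ge0.9a^2,\qquad \frac{\nu(U)}{\nu(S_0)}\le\frac{p^{-1/2}+a/10}{1-a/10}\le\theta.\tag{7}$$
In particular, the sampled labels in $S_0$ span $S_0$.

All $y_i$ lie in $S_0$ with probability at least $(a^2/2)^k$. Condition on this event, so that $S_0\subseteq X$. Each $x\notin S_0^\perp$ then lies in $X$ with probability at most $\theta^k$. By Markov's inequality, $\nu(X\setminus S_0^\perp)\le a^2/10$ with conditional probability at least $1/2$.

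Suppose this also holds. A sampled $x\in S_0$ passes step 2, since $X\setminus x^\perp\subseteq X\setminus S_0^\perp$. A label $x\notin S_0^\perp$ fails, since (7) gives $\nu(S_0\setminus x^\perp)\ge\nu(S_0)/5>a^2/10$. Therefore
$$S_0\subseteq V_0\subseteq S_0^\perp.$$

While the current span does not contain $S$, a draw in step 3 is a new direction of $S$ with probability at least $a/2$, by (5) and (6). So with probability at least $(a/2)^c$ we obtain $S\subseteq V$ and $\dim V\le n+2c$. Step 4 then picks $S$ with probability at least $p^{-8c^2}$. The product of these probabilities is $e^{-O(\Lambda)}$. □

*Proof of Theorem 1.1(a).* We first list candidate states and then select one.

*Eigenvalues.* In one round, make $e^{O(\Lambda)}$ attempts, so that $S$ appears with probability at least $3/4$. Keep the outputs $H$ with $\nu(H)\ge a/2$. This test keeps $S$, and every kept $H$ has $B(H)\ge a/3$.

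Call two Lagrangians *close* if they share at least $a^2D/100$ points. Greedily choose a maximal family of kept Lagrangians, no two of them close, and call them *centres*. The intersection of two centres has $B$-mass below $a^2/100$. There are fewer than $\lceil6/a\rceil$ centres, since that many would have a union of mass at least $2-49/200>1$.

Measure $\lceil2/\tau_*\rceil$ copies in the eigenbasis of each centre. For every outcome $\phi$ and every kept $H$ close to that centre, list the eigenstates of $H$ that are not orthogonal to $\phi$. There are at most $100/a^2$ of them, and linear algebra finds them.

If $S$ was kept, it is close to a centre. The basis vectors of that centre that are not orthogonal to the optimizer span a space containing it. Each measurement returns one of them with probability at least $F$. A round therefore lists the optimizer with probability at least $1/2$. After $O(d)$ rounds, a list of size $K=e^{O(\Lambda)}d$ contains it except with probability $\delta/4$. These rounds use $O(d/(a\tau_*))$ copies.

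*Selection.* We estimate all listed overlaps within $\varepsilon/2$, with total failure probability $\delta/4$, and return a state with the largest estimate. If $p\ge1/\tau_*$, then $\Lambda=O(L)$. In that case measure each candidate's projector on $O(\varepsilon^{-2}\log(4K/\delta))$ copies.

If $p<1/\tau_*$, use classical shadows [10, 11]. Measure a copy in the eigenbasis of a uniform Lagrangian $H$, with outcome $\phi$. For a candidate $s$ with Lagrangian $S'$, put $Y_s=(D+1)|\langle s|\phi\rangle|^2-1$. A nonzero label lies in $H$ with probability $1/(D+1)$, so the Weyl expansion of $|s\rangle\langle s|$ gives $\mathbb EY_s=f(s)$. Two independent commuting labels both lie in $H$ with probability $1/((D+1)(D/p+1))$. Hence
$$\mathbb EY_s^2\le4\,\mathbb E|H\cap S'|^2\le4\big(1+(p+1)+p\big).$$
Medians of means estimate all $K$ overlaps from $O(p\,\varepsilon^{-2}\log(4K/\delta))$ copies.

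In both cases the total is bounded by (2). Every measurement takes $\mathrm{poly}(n)$ Clifford gates. The classical work is $e^{O(\Lambda)}\mathrm{poly}(n,\varepsilon^{-1},d)$ arithmetic operations on numbers of length $\mathrm{poly}(n,\log p,\varepsilon^{-1},d)$. The remaining failure budget $\delta/4$ pays for capping the randomized classical subroutines. □

## 4 Nested stabilizer tests

For $x\in\mathbb F_p^m$, let $q(x)$ be $x\cdot x$ when $p$ is odd, and the Hamming weight modulo $4$ when $p=2$. The *stochastic orthogonal group* $O_m$ consists of the linear maps that preserve $q$ and fix the all-ones vector $\mathbf 1$. Such maps preserve the dot product. An element $g$ acts on $m$ copies by the unitary $R(g)$ that sends $|x\rangle$ to $|gx\rangle$ at each of the $n$ qudit positions. Gross, Nezami and Walter [12, Theorem 5.6] proved that, for every prime $p$ and all $n,m\ge1$,
$$\Pi_m=|O_m|^{-1}\sum_{g\in O_m}R(g).\tag{8}$$
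Note that $\Pi_J\le\Pi_I$ when $I\subseteq J$. Put
$$\Omega_m=\{x\in\mathbb F_p^m:\ x\cdot\mathbf 1=1,\ q(x)=1,\ x\ne\mathbf 1\}.$$

**Lemma 4.1 (Orbit and implementation).** *For $m\ge2$, the orbit of $e_m$ is $\Omega_m$ and its stabilizer is $O_{m-1}$. For $m\ge8$, $|\Omega_m|\ge p^{m-2}/2$. The projector $\Pi_m$ can be measured coherently, to error $\xi$, with $\mathrm{poly}(n,m,\log p,\log(1/\xi))$ gates.*

*Proof.* The orbit lies in $\Omega_m$. A map fixing $e_m$ preserves the span of the other coordinates, which identifies the stabilizer. Given $x\in\Omega_m$, choose $j$ with $x_j\ne1$ and put $v=e_j-x$. The map
$$y\longmapsto y-\frac{y\cdot v}{1-x_j}\,v$$
fixes $\mathbf 1$ and sends $e_j$ to $x$. For odd $p$ it is an orthogonal reflection, since $v\cdot v=2(1-x_j)$. For $p=2$ it preserves $q$, since $q(v)=2$ and $q(y+v)=q(y)+q(v)+2(y\cdot v)$. Composing with a transposition gives an explicit $g_x\in O_m$ with $g_xe_m=x$.

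To count $\Omega_m$, expand its equations in additive characters, modulo $4$ when $p=2$. Each nontrivial character sum factors over coordinates and has modulus $0$ or $p^{m/2}$. So $|\Omega_m|\ge p^{m-2}-p^{m/2}-1$, which gives the stated bound.

A uniform element of $O_m$ is $g_xg'$, with $x$ uniform in $\Omega_m$ and $g'$ uniform in $O_{m-1}$. For $p=2$, sample $x$ by rejection. For odd $p$, choose $m-2$ coordinates uniformly. A modular square root gives the at most two completions in $\Omega_m$. Return each with probability $1/2$, and otherwise restart.

A try succeeds with probability $|\Omega_m|/(2p^{m-2})$, which is bounded below for $m\ge8$ and for $m=2$. If $3\le m\le7<p$, then $\Omega_m$ is a translate of a nonzero level set of a nondegenerate quadratic form in $m-1$ variables. It thus has at least $p^{m-2}-p^{(m-2)/2}$ points. Only finitely many pairs $(p,m)$ remain.

Cap this sampler at total variation error $\xi^2$ and run it on a uniform superposition of its random bits. Apply $R(g)$, uncompute $g$, and undo the superposition. By (8), the block with ancillas zero is within $2\xi^2$ of $\Pi_m$. Running this circuit, flagging zero ancillas and reversing the circuit measures $\Pi_m$ with error $O(\xi)$. □

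Since precision costs only logarithmic factors, we treat these measurements as exact. The next lemma is the near-orthogonality argument behind the de Finetti theorem of [12, Section 7].

**Lemma 4.2 (Many copies).** *Put $\vartheta_t=2p^{3n-t/2}$, and let $u\ge0$ and $t-u\ge6n+4$. For every state $\sigma$ supported in the range of $\Pi_t$, there is a law $\mu$ on $\mathcal S_{p,n}$ with*
$$\big|\mathrm{Tr}(\sigma E_t)-\mathbb E_\mu f\big|\le4\vartheta_t.$$
*The last $u$ registers of $\sigma$ are within trace distance $2\vartheta_{t-u}$ of $\mathbb E_\mu|s\rangle\langle s|^{\otimes u}$. In particular, $\limsup_t\|E_t\|\le F$.*

*Proof.* A stabilizer state with squared overlap $p^{-j}$ with $|0^n\rangle$ is specified by a $j$-dimensional support and one of $p^{j(j+3)/2}$ phase functions. There are at most $p^{3nj}$ such states. Let $\Phi_t$ send an orthonormal basis vector $e_s$ to $|s\rangle^{\otimes t}$. Clifford transitivity and row sums give
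$$\|\Phi_t^\dagger\Phi_t-1\|\le\sum_{j\ge1}p^{j(3n-t/2)}\le\vartheta_t.$$
The polar isometry $\Gamma_t$ of $\Phi_t$ therefore satisfies $\|\Gamma_t-\Phi_t\|\le\vartheta_t$ and $\Gamma_t\Gamma_t^\dagger=\Pi_t$.

Let $C_u$ be the isometry $e_s\mapsto e_s\otimes|s\rangle^{\otimes u}$. Since $\Phi_t=(\Phi_{t-u}\otimes1)C_u$,
$$\|\Gamma_t-(\Gamma_{t-u}\otimes1)C_u\|\le2\vartheta_{t-u}.$$
Taking $\mu$ to be the diagonal of $\Gamma_t^\dagger\sigma\Gamma_t$ gives the claim about the last $u$ registers. The same estimate for the pair $(t+1,1)$ puts $\Pi_{t+1}$ within $4\vartheta_t$ of $\sum_s\Gamma_te_se_s^\dagger\Gamma_t^\dagger\otimes|s\rangle\langle s|$. Hence $E_t$ is within $4\vartheta_t$ of $\Gamma_t\,\mathrm{diag}(f)\,\Gamma_t^\dagger$. □

*Proof of Theorem 1.2.* Write $P=\Pi_{I+i}$, $Q=\Pi_{I+j}$ and $m=t+2$. Then $PQ-\Pi_m=(P-\Pi_m)(Q-\Pi_m)$ has norm at most one, so we may assume $t\ge8$ for the first bound. We must bound $|\langle v,w\rangle|$ for unit vectors $v,w$ that are killed by $\Pi_m$ and fixed by the stabilizers of $e_{m-1}$ and $e_m$ respectively.

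For $x,y\in\Omega_m$, define $v_x=R(g)v$ for any $g$ with $ge_{m-1}=x$, and $w_y=R(g)w$ for any $g$ with $ge_m=y$. These are well defined, and $\sum_xv_x=0$ by (8). Lemma 4.1, applied to $m$ and $m-1$, shows that the orbit of $(e_{m-1},e_m)$ is
$$\{(x,y)\in\Omega_m^2:\ x\cdot y=0,\ x+y\ne\mathbf 1\}.$$
It has $|\Omega_m||\Omega_{m-1}|$ elements, and $\langle v_x,w_y\rangle=\langle v,w\rangle$ on it.

With $\omega=e^{2\pi i/p}$, the vanishing of $\sum_xv_x$ gives
$$\sum_{x\cdot y=0}\langle v_x,w_y\rangle=\frac1p\sum_{c\ne0}\sum_{x,y\in\Omega_m}\omega^{c\,x\cdot y}\langle v_x,w_y\rangle.$$
Each matrix $(\omega^{c\,x\cdot y})$ on $\mathbb F_p^m$ has norm $p^{m/2}$. So this sum has modulus at most $p^{m/2}|\Omega_m|$. At most $|\Omega_m|$ pairs have $x+y=\mathbf 1$. Therefore
$$|\langle v,w\rangle|\le\frac{p^{m/2}+1}{|\Omega_{m-1}|}\le4p^{2-t/2}\le\eta_t.$$

For the second bound, let $t\ge0$ be arbitrary and let $\sigma$ be supported in the range of $\Pi_t$. Use angle brackets for expectation in $\sigma\otimes\rho\otimes\rho$, and put $M=\mathrm{Tr}(\sigma E_t)=\langle P\rangle=\langle Q\rangle$. Since $PQ-\Pi_m=P(PQ-\Pi_m)Q$, Cauchy–Schwarz gives
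$$|\langle PQ\rangle-\langle\Pi_{t+2}\rangle|\le\eta_tM.\tag{9}$$
Also $\langle PQ\rangle=\mathrm{Tr}(\sigma E_t^2)\ge M^2$. If $M>0$, the state $\sigma'=P(\sigma\otimes\rho)P/M$ thus satisfies
$$\mathrm{Tr}(\sigma'E_{t+1})=\langle\Pi_{t+2}\rangle/M\ge M-\eta_t.\tag{10}$$
Taking $\sigma$ to be a top eigenvector gives $\|E_{t+1}\|\ge\|E_t\|-\eta_t$. Now sum over $t$, use $\eta_t\le\zeta_t-\zeta_{t+1}$, and apply Lemma 4.2. □

Define
$$Z_t=\mathrm{Tr}(\Pi_t\rho^{\otimes t}),\qquad \sigma_t=\Pi_t\rho^{\otimes t}\Pi_t/Z_t,\qquad r_t=Z_{t+1}/Z_t=\mathrm{Tr}(\sigma_tE_t).$$

**Lemma 4.3 (Acceptance probabilities).** *For $0<x\le1$ and $t\ge1$,*
$$\prod_{u<t}\min(1,x+\zeta_u)\le x^te^{20\Lambda(x)},\tag{11}$$
$$F^t\le Z_t\le F^te^{20\Lambda(F)},\qquad r_t\ge F-\frac{40F\Lambda(F)}t-\zeta_{\lfloor t/2\rfloor}.\tag{12}$$

*Proof.* Put $t_0=\lceil12+2\log_p(1/x)\rceil$. Each factor with $u<t_0$ is at most $1$, and $\sum_{u\ge t_0}\zeta_u/x\le4$. Since $t_0\log(1/x)+4\le20\Lambda(x)$, this proves (11).

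The bounds on $Z_t$ follow from $\Pi_t\ge|s\rangle\langle s|^{\otimes t}$ and $r_u\le\min(1,F+\zeta_u)$. By (10), each $r_u$ with $\lfloor t/2\rfloor\le u<t$ is at most $r_t+\zeta_{\lfloor t/2\rfloor}$. The product of these ratios is at least $F^{\lceil t/2\rceil}e^{-20\Lambda(F)}$. Taking roots gives the last bound. □

## 5 Preparing a seed from few copies

Let $0<h\le G\le1$, where $h$ is an accuracy and $G$ is a guess for $F$. Call the pair *calibrated* if
$$h\le F\le G\le F+4h.\tag{13}$$
Preparing $\sigma_T$ by postselection would cost about $T/Z_T$ copies. We instead search coherently among the $T$-subsets of one small pool.

We use singular value transformation [13, Section 3.4, in particular Theorems 26 and 30]. Suppose a circuit contains a contraction as a block. One can implement, again as a block, the operator obtained by replacing each singular value $\varsigma$ by $\varphi(\varsigma)$. Here $\varphi$ is an odd real polynomial, bounded by $1$ on $[-1,1]$, with either of the following properties.

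- **Uniform amplification.** Given $\alpha<1$ and $b,\xi<1/2$, we have $|\alpha\varphi(\varsigma)/\varsigma-1|\le\xi$ for $0<\varsigma\le(1-b)\alpha$. This takes $O((\alpha b)^{-1}\log(1/(\alpha\xi)))$ calls to the circuit and its inverse.
- **Threshold amplification.** We have $\varphi(\varsigma)\ge1-\xi$ for $\varsigma\ge\varsigma_0$. This takes $O(\varsigma_0^{-1}\log(1/\xi))$ calls.

**Proposition 5.1 (Seed).** *Fix $\kappa=1/100$. Given $(G,h)$, one can construct an integer $T$ with $\zeta_T\le\kappa h$ and a circuit that maps $O(h^{-2})$ copies to $T$ registers. Its cost is $e^{O(\Lambda(G))}\mathrm{poly}(n,\log p,h^{-1})$. If the pair is calibrated, then $r_T\ge F-\kappa h$ and the output is within trace distance $\kappa$ of $\sigma_T$.*

*Proof.* Write $\Lambda=\Lambda(G)$. Choose a large constant $C$ and then a small constant $\gamma\le1/4$. Put
$$T=\lceil CG\Lambda/h\rceil,\qquad N=\lceil2T^2/(\gamma^2G)\rceil.$$
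The quantity $G\Lambda(G)^2$ is bounded uniformly in $G$ and $p$, so $N=O(h^{-2})$. Also $T\ge C\Lambda$ and $T\ge(C/2)\log(2/h)$. For large $C$ this gives $\zeta_{\lfloor T/4\rfloor}\le\kappa h/2$.

The circuit will depend only on $(p,n,G,h)$. For its analysis assume (13), so that $G\le5F$ and $\Lambda(F)=O(\Lambda)$. For large $C$, (12) gives $r_t\ge F-\kappa h\ge F/2$ for all $t\ge T/2$. It follows that
$$Z_{T-k}\le(2/F)^kZ_T\qquad(0\le k\le T).\tag{14}$$
For $k\le T/2$, multiply these ratios. For $k>T/2$, use (12) and $e^{20\Lambda(F)}\le2^{T/2}$.

Let $\psi$ purify $\rho$, and put $\Psi=\psi^{\otimes N}$. The circuit never touches the purifying registers.

*Step 1: the pool is almost an eigenvector.* Let $\bar\Pi$ be the average of $\Pi_I$ over the $T$-subsets $I$ of the pool. Its expectation in $\Psi$ is $Z_T$. If $|I\cap J|=k$, then $\langle\Psi,\Pi_I\Pi_J\Psi\rangle=\mathrm{Tr}(\rho^{\otimes k}K^2)$, where $K$ is the partial expectation of $\Pi_T$ against $\rho^{\otimes(T-k)}$. Nesting gives $0\le K\le Z_{T-k}$, so this term is at most $Z_{T-k}Z_T$.

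For independent uniform $I,J$, we have $\Pr(|I\cap J|=k)\le(T^2/N)^k/k!$. By (14), $\|\bar\Pi\Psi\|^2\le Z_T^2e^{2T^2/(NF)}\le Z_T^2e^{5\gamma^2}$. Hence
$$\|\bar\Pi\Psi-Z_T\Psi\|\le3\gamma Z_T.\tag{15}$$

*Step 2: choosing one copy at a time.* Add a register holding an ordered list $I$ of $t$ distinct positions. For $t<T$, put $N_t=N-t\ge N/2$ and define the contraction
$$U_t\,|I\rangle v=N_t^{-1/2}\sum_{j\notin I}|I,j\rangle\,\Pi_{I+j}v.$$
By Lemma 4.1 it is a block of an efficient circuit. By nesting, $U=U_{T-1}\cdots U_0$ satisfies $U^\dagger U=\bar\Pi$. Measuring the list in $U\Psi/\sqrt{Z_T}$ and keeping the listed copies gives exactly $\sigma_T$.

Let $\pi_j$ project position $j$ and its purifier onto $\psi$. Given the list $I$, call $\sum_{j\notin I}(1-\pi_j)$ the *defect count*. Inserting $\pi_j$ or $1-\pi_j$ in front of $v$ splits $U_t=U_t^0+U_t^-$. Put $b_t=\min(1,G+\zeta_t)$.

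- The map $U_t^0$ preserves the count. Its norm is at most $\sqrt{b_t}$, because $\|\Pi_{I+j}\pi_j\|^2=\|E_t\|\le b_t$ by (4).
- The map $U_t^-$ lowers the count by one. On count $k$ its norm is at most $\sqrt{k/N_t}$, because $\sum_{j\notin I}\|(1-\pi_j)v\|^2=k\|v\|^2$.

*Step 3: a spectral tail bound.* Put
$$x=\Lambda+\log T,\qquad \beta=x/T\le2,\qquad \xi=e^{-x/(6\gamma)}.$$
Let $Q_t$ be the spectral projector of $U_t^\dagger U_t$ for eigenvalues above $(1+\beta)b_t$. We claim that every vector $w$ of count $k$ satisfies
$$\|Q_tw\|\le2^{k+1}\xi\,\|w\|.\tag{16}$$

Write $U_t^\dagger U_t-b_t=H_0+Y$, where $H_0=U_t^{0\dagger}U_t^0-b_t\le0$ preserves the count. The operator $Y$ raises the count by at most one. Since $b_tN_t\ge T^2/\gamma^2\ge1$, its norm on counts at most $l$ is bounded by
$$2\sqrt{b_t(l+1)/N_t}+l/N_t\le3(l+1)\sqrt{b_t/N_t}.$$
Take $\lambda=\sqrt{N_t/b_t}/6$ and expand $e^{\lambda(H_0+Y)}$ in its Dyson series. The term of order $i$ is an integral over a simplex of volume $\lambda^i/i!$. Its integrand has $i$ factors $Y$, separated by contractions that preserve the count. Thus
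$$\|e^{\lambda(H_0+Y)}w\|\le\sum_{i\ge0}\binom{k+i}{i}2^{-i}\|w\|=2^{k+1}\|w\|.$$
On the range of $Q_t$, the exponential is at least $e^{\lambda\beta b_t}\ge1/\xi$. This proves (16).

*Step 4: amplifying each factor.* Put $\alpha_t=(1+\beta)\sqrt{b_t}$ and $\widehat U_t=U_t/\alpha_t$. Outside the range of $Q_t$, the singular values of $U_t$ are at most $(1-\beta/5)\alpha_t$. Inside it they are at least $\alpha_t/2$. Uniform amplification, or simple attenuation if $\alpha_t\ge1$, therefore implements a contraction
$$V_t=\widehat U_t(1+\Delta_t),\qquad |\Delta_t|\le\xi+3Q_t,$$
where $\Delta_t$ is a real function of $U_t^\dagger U_t$. The product $V=V_{T-1}\cdots V_0$ costs $\mathrm{poly}(n,\log p,h^{-1})$ gates.

We compare $V$ and $V^\dagger$ with the ideal products, using the vectors
$$w_t=\widehat U_{t-1}\cdots\widehat U_0\Psi,\qquad y_t=\widehat U_t^\dagger\cdots\widehat U_{T-1}^\dagger w_T.$$
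Each $w_t$ has count zero and norm at most one. In $y_t$, count $k$ arises by choosing $k$ of at most $T$ factors to raise the count. By Step 2, that component has norm at most
$$\binom Tk\sqrt{k!}\,\Big(\frac2{GN}\Big)^{k/2}\le\gamma^k.$$
So (16) gives $\|\Delta_tw_t\|\le7\xi$ and $\|\Delta_ty_t\|\le14\xi$. Now
$$(V_t-\widehat U_t)w_t=\widehat U_t\Delta_tw_t,\qquad (V_t-\widehat U_t)^\dagger y_{t+1}=\Delta_ty_t.$$
All $V_t$ are contractions and $T/\sqrt G\le e^x$. Telescoping yields
$$\|V\Psi-w_T\|\le14e^x\xi,\qquad \|V^\dagger w_T-y_0\|\le14e^x\xi.\tag{17}$$

*Step 5: amplifying the product.* Put $z=\|w_T\|^2=Z_T/\prod_t\alpha_t^2$. By (11)–(13),
$$z\ge(F/G)^Te^{-20\Lambda-2x}\ge z_0:=e^{-(40C+22)\Lambda}T^{-2}.$$
We have $z_0\ge e^{-(40C+22)x}$ and $x\ge\log2$. A small enough constant $\gamma$ thus makes both errors in (17) at most $\gamma z_0$. Since $y_0=(z/Z_T)\bar\Pi\Psi$, (15) gives
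$$\|V^\dagger V\Psi-z\Psi\|\le5\gamma z.$$

Apply threshold amplification to $V$ with $\varsigma_0^2=z_0/2$ and error $\gamma$, and call the resulting block $W$. Considering $\varsigma^2\ge z/2$ and $\varsigma^2<z/2$ separately gives
$$|\varphi(\varsigma)-\varsigma/\sqrt z|\le\gamma+4|\varsigma^2/z-1|\qquad(0\le\varsigma\le1).$$
Hence $\|W\Psi-V\Psi/\sqrt z\|\le21\gamma$. So $W\Psi$ is within $22\gamma$ of the unit vector $w_T/\sqrt z=U\Psi/\sqrt{Z_T}$. The full output of the circuit is then within trace distance $O(\sqrt\gamma)\le\kappa$ of that vector. Measure the list and keep the listed copies, or any $T$ copies if the list is invalid.

The circuit makes $O(z_0^{-1/2})=e^{O(\Lambda)}T$ calls to $V$ and its inverse, all on the same $N$ copies. □

## 6 Growth and readout

**One growth step.** Suppose the stored state has $t$ registers and is supported in the range of $\Pi_t$. Append a fresh copy and measure $\Pi_{t+1}$. Keep the copy if the test accepts, and discard it otherwise. Since $\Pi_{t+1}$ commutes with $\Pi_t$, the support condition persists in both cases.

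After $i$ steps, let $t_i$ be the number of stored registers. Let $M_i$ be the probability that the next test accepts, given the outcomes so far.

**Lemma 6.1 (Stable acceptance).** *The sequence $X_i=F+2\zeta_{t_i}-M_i$ is a nonnegative supermartingale.*

*Proof.* Nonnegativity follows from (4). Condition on the history and use the notation of (9), with $t=t_i$ and $M=M_i$. The expectation of $M_{i+1}$ is
$$\langle\Pi_{t+2}\rangle+\langle(1-P)Q(1-P)\rangle=M+\langle\Pi_{t+2}\rangle+\langle PQP\rangle-2\,\mathrm{Re}\langle PQ\rangle.$$
By $PQP\ge\Pi_{t+2}$ and (9), this is at least $M-2\eta_tM$. The expected decrease of $2\zeta_{t_i}$ is $2M(\zeta_t-\zeta_{t+1})\ge2\eta_tM$. □

A *trial of length $m$* prepares the seed, measures $\Pi_T$, and aborts on rejection. Otherwise it makes $m$ growth steps. It reports their acceptance frequency $\widehat f$, with $\widehat f=0$ after an abort. It also reports the exact learner's output on the last $49n$ registers, or a fixed stabilizer if that output is unavailable.

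**Lemma 6.2 (Trials).** *Let $0<h\le G\le1$ and $F\le G\le F+4h$. For a large absolute constant $C_1$, each of the following conclusions holds with probability at least $3/4$.*

*(i) If $m\ge C_1h^{-2}$, then $|\widehat f-F|\le h$.*

*(ii) If $F\ge h$ and $m\ge C_1(n/G+h^{-2})$, the reported state satisfies $f(s)\ge F-h$.*

*Proof.* We always have $M_i\le F+\kappa h$. The number of acceptances minus $\sum_{i<m}M_i$ is a martingale sum of variance at most $m$. For large $C_1$, its modulus is at most $mh/4$ except with probability $\kappa$. This proves (i) when $F<h$, since $\widehat f\ge0$.

If $F\ge h$, the pair is calibrated. Replace the seed by $\sigma_T$, which changes probabilities by at most $\kappa$. Then $X_0\le3\kappa h$. By the maximal inequality for nonnegative supermartingales, all $X_i$ are at most $h/2$ except with probability $6\kappa$. Outside these exceptional events, $F-3h/4\le\widehat f\le F+h$. This proves (i).

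In case (ii), the same event gives
$$t_m\ge mF/4\ge C_1(n+h^{-1})/20.$$
For large $C_1$, any history with $t_m$ this large has $\vartheta_{t_m-49n}\le\kappa h/4$. Apply Lemma 4.2 conditionally on that history. Up to trace distance $\kappa$, the exact learner receives copies of a random $s\sim\mu$, where
$$\mathbb E_\mu(F-f)\le X_m+\kappa h.$$
Since $\mathbb EX_m\le3\kappa h$, Markov's inequality bounds by $4\kappa$ the probability of such a history together with $f(s)<F-h$. Including the exact learner's error, the total failure probability is at most $13\kappa+0.01<1/4$. □

## 7 A calibrated learner with optimal copy count

*Proof of Theorem 1.1(b).* Put $h_j=2^{-j-2}$, and let $J$ be the first index with $h_J\le\varepsilon/8$. We maintain guesses satisfying
$$F\le G_j\le F+4h_j,\tag{18}$$
starting from $G_0=1$.

At stage $j<J$, run $O(d+J-j)$ trials of length $\lceil C_1h_j^{-2}\rceil$ with the pair $(G_j,h_j)$. Let $\widehat f_j$ be the median frequency, and set
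$$G_{j+1}=\min\{1,\max(\tau,\widehat f_j+h_j)\}.$$
If (18) holds at $j$, Lemma 6.2(i) shows that it holds at $j+1$ except with probability $2^{j-J}\delta/4$. These probabilities sum to at most $\delta/4$. The stages use
$$\sum_{j<J}O\big((d+J-j)h_j^{-2}\big)=O(\varepsilon^{-2}d)$$
copies. On every run $G_j\ge\max(\tau,h_j)\ge\tau_*/16$. So all trials are defined, and $\Lambda(G_j)=O(\Lambda(\tau_*))$.

Write $G=G_J$ and $h=h_J$. If $G\le\varepsilon$, return any stabilizer, which is correct under (18). Otherwise $G\ge\tau_*$, and (18) gives $F\ge h$.

In that case make at most $R=\lceil\log_2(4/\delta)\rceil$ trials of length $\lceil C_1(n/G+h^{-2})\rceil$. After each one, estimate the reported state's overlap within $h$ from $O(h^{-2}d)$ fresh copies, with failure probability $\delta/(4R)$. Return the first state whose estimate is at least $G-6h$. If there is none, return a fixed stabilizer.

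Assume (18) and accurate estimates. A state with $f(s)\ge F-h\ge G-5h$ is accepted. Every accepted state has $f(s)\ge G-7h\ge F-\varepsilon$. By Lemma 6.2(ii), the probability that all $R$ trials report states below $F-h$ is at most $\delta/4$. The total failure probability is therefore below $\delta$.

A trial and its validation use $O(n/\tau_*+\varepsilon^{-2}d)$ copies, and $R=O(d)$. This gives the worst-case bound. Given (18), each trial ends the loop with probability at least $1/2$. The expected number of trials is thus at most $2+\delta R/4=O(1)$, which proves (3). Proposition 5.1 and Lemma 4.1 give the time bound (1). □

**Corollary 7.1 (Polynomial time in large local dimension).** *Fix $c>0$. If $p\ge\tau_*^{-c}$, both learners run in time $\mathrm{poly}(n,\log p,\varepsilon^{-1},d)$, with degree depending only on $c$. No promise is needed when $p\ge\varepsilon^{-c}$.*

*Proof.* The hypothesis gives $L/\log p\le1+1/c$, and $e^L\le2/\varepsilon$. □

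Two standard arguments show that the speed of part (b) costs nothing in copies.

**Proposition 7.2 (Tightness).** *Let $\tau\le1/2$, $\varepsilon\le1/8$ and $\delta\le1/4$. Every proper learner, whatever its running time, uses $\Omega(n/\tau_*+\varepsilon^{-2}d)$ copies in expectation on some input with $F\ge\tau$.*

*Proof.* Put $w=\max(\tau,3\varepsilon)$ and $\rho=w|s\rangle\langle s|+(1-w)1/D$. Distinct stabilizers have squared overlap at most $1/2$, so $s$ is the only correct output. Each requested copy can be simulated by spending a copy of $s$ with probability $w$. By truncation, a learner with expected cost $m$ identifies $s$ with probability at least $1/2$ from $u\le4wm$ copies of $s$. For uniform $s$, any measurement succeeds with probability at most $D^u/|\mathcal S_{p,n}|\le p^{nu-n(n+3)/2}$. Hence $m=\Omega(n/\tau_*)$.

Next take the two mixtures of $|0^n\rangle$ and $|10^{n-1}\rangle$ with weights $1/2\pm2\varepsilon$. The heavier vector is the only correct output. The learner thus distinguishes two coins whose relative entropy is $O(\varepsilon^2)$. By Wald's bound [14], the expected number of samples times this relative entropy is at least $(1-2\delta)\log((1-\delta)/\delta)=\Omega(d)$. □

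## 8 Scope, attribution and verification

For fixed $p$, the exponent in (1) is still $O(L^2)$, and the gain lies in the quantum resources. No lower bound on time is claimed. On $k$ qudits the promise $\tau=p^{-k}$ always holds and there are $e^{\Theta(L^2/\log p)}$ stabilizer states, so (1) has the order of exhaustive search in that case. Part (b) needs non-Clifford gates and joint operations on many copies, and its dependence on $\delta$ is optimal in expectation. Part (a) needs neither, and its power of $1/\tau$ has not been optimized.

The sampler and its escape bound come from [1], which builds on [2, 4, 5, 8]. Searching the commutation graph of sampled labels goes back to [4]. In Lemma 3.1, the filter is a form of dependent random choice [15], and the choice of $S_0$ is a subspace version of the usual passage to a spread family [16]. The $O(p)$ shadow variance is known [11]. The projectors $\Pi_t$ are those of [12]. Bounding the angle between fixed spaces through a coset graph is the method of [17]. Amplifying an unknown approximate eigenvector is Watrous's rewinding idea [18], carried out here with the tools of [13].

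The contributions of this paper are the recovery procedure with exponent $\Lambda$, the estimates (4), and the seed and growth construction that makes them algorithmic. No step relies on numerical computation.
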